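# Monotone Determinization of Probabilistic Planning Requires Exponential Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinization evaluates a probabilistic planning problem by solving deterministic problems built from its domain. This paper asks whether any such construction can be both small and approximately correct. We consider schemes that are fixed before the task, here the set of safe states, is known. They solve their deterministic problems optimally, and they are monotone: making a state safe never makes a deterministic transition worse. The class contains the determinizations of FF-Replan and hindsight optimization under any task-independent future distribution, and it permits arbitrary additional fluents. We prove, without complexity assumptions, that there are acyclic $n$-state domains on which every such scheme with constantly many stages needs size $2^{n^{\Omega(1)}}$ merely to distinguish success probability 1 from success probability $n^{-\Omega(1)}$. The bound is exponential in the horizon and matches the full scenario tree up to a logarithmic factor in the exponent. Consequently, a policy that scores each action by a small scheme over the states reachable after it succeeds with vanishing probability on some task that can be solved with certainty.

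## Introduction

Much of the appeal of FF-Replan (Yoon, Fern, & Givan 2007) and of hindsight optimization (HOP) lies in the prospect of handing probabilistic problems to deterministic planners. Yoon et al. (2008) made this prospect precise by asking when the reduction is sound and efficient. They showed that exact HOP, with independent futures and random tie-breaking, reaches the goal whenever some policy is certain to do so within the horizon. They also observed that exponentially many futures may be needed, and they pointed to the choice of future distribution and of proposal distribution as directions for improvement.

The space of possible improvements is large. One can correlate outcomes across states and times, weight the futures, or add fluents that count favorable outcomes. One can also simulate several agents in one deterministic problem, or prune poorly scoring states and plan again. Known counterexamples, such as the domains of Little & Thiébaux (2007), defeat particular planners. They leave open whether a better determinization would work in every domain.

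We show that none does, among those that are chosen for the domain and respond monotonically to the task. The designer may use unlimited computation, and the deterministic problems need not resemble the original. Even so, a scheme needs exponentially large problems, exponentially many futures, or polynomially many successive stages of planning.

The difficulty is to prove this for coarse approximation. Exact evaluation is hard for a familiar reason: it must detect failures of exponentially small probability. A practical planner can ignore those. In our hard tasks, either some policy always succeeds or every policy almost always fails.

The paper makes three contributions: 1) an unconditional exponential lower bound for monotone determinization with this large gap, together with a nearly matching upper bound, 2) extensions to sampled futures, to futures selected from a large menu of optimistic estimates, and to action selection, and 3) two short results on what changes when the futures may depend freely on the task.

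## Problem Setup

A *domain* consists of a finite state set $S$, an initial state $s_0$, a finite action set $A$, transition probabilities $P(s' \mid s,a)$, a set of goal states, and a horizon $H$. We write $n=|S|$. A *task* is a set $U\subseteq S$ of *safe* states. Visiting any other state ends the episode in failure. We let $V^*(U)$ be the largest probability with which a policy reaches a goal within $H$ steps while visiting only safe states.

This division follows that of planning languages. The domain fixes the stochastic effects of actions, while the task supplies static facts, such as which roads are passable. Logarithms are base 2 unless written $\ln$.

## Determinization Schemes

A *score* is a function from tasks to $[-\infty,\infty)$. A *scheme* with parameters $(B,r,\ell)$ builds scores in stages $0,1,\dots,r$, where $r,\ell\ge1$. The scores of stage 0 are the indicators $\mathbf 1[s\in U]$. Each later stage contains any number of scores of the following two kinds.

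* **Plan.** Fix a deterministic problem, that is, a directed multigraph with a start and a goal, having at most $2^B$ states and at most $2^B$ transitions. Transition $e$ has reward $\phi_e(q_e(U))$, where $q_e$ is a score of an earlier stage and $\phi_e$ is any nondecreasing function into $[-\infty,\infty)$. The new score is the best total reward of a plan with at most $\ell$ steps, or $-\infty$ if there is none.
* **Select.** The new score is the minimum of at most $2^B$ scores of earlier stages.

A reward of $-\infty$ makes a transition inapplicable. The graphs and the functions $\phi_e$ may depend on the domain in any way, but they do not depend on the task. The requirement that each $\phi_e$ be nondecreasing is what we call *monotonicity*. The *size* of a scheme is the largest number of states, transitions, permitted plan steps, or alternatives in any one of its scores.

A nonnegative weighted sum of $w$ scores is a Plan score whose graph is a path of length $w$. Averages, votes and conjunctions therefore need no separate rule.

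**Relation to FF-Replan and HOP.** The single-outcome and all-outcomes determinizations are one-stage schemes, for any task-independent action costs. HOP with $w$ futures is a two-stage scheme, which first solves each future and then averages. This holds for every task-independent future distribution and for all nonnegative importance weights.

Since the graphs are arbitrary, they can contain counters, several copies of the agent, or a compact policy that is guessed and then tested on several futures, as in PEGASUS (Ng & Jordan 2000). Removing states of low hindsight value and planning again costs a constant number of stages per repetition.

The definition excludes schemes that subtract task-dependent scores or use a returned plan to build the next graph. It also does not describe the errors of a suboptimal planner.

Exponential size suffices in every domain.

**Proposition 1.** *Every domain has a one-stage scheme of size $(2n|A|)^{O(H)}$ that computes $V^*$ exactly.*

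*Proof.* For each history $h$ of at most $H$ steps, create states $\mathrm{in}(h)$ and $\mathrm{out}(h)$. Let $h$ end in $s$, and let $p(h)$ be the product of its transition probabilities. Add a transition from $\mathrm{in}(h)$ to $\mathrm{out}(h)$, with reward $p(h)$ if $s$ is a safe goal and 0 otherwise.

Suppose $s$ is not a goal and steps remain. For each action $a$ with possible successors $s_1,\dots,s_j$, add zero-reward transitions
$$\mathrm{in}(h)\to\mathrm{in}(has_1),\qquad \mathrm{out}(has_i)\to\mathrm{in}(has_{i+1})\ \ (i<j),\qquad \mathrm{out}(has_j)\to\mathrm{out}(h).$$
The first is applicable only if $s$ is safe. By backward induction, the best path from $\mathrm{in}(h)$ to $\mathrm{out}(h)$ earns $p(h)$ times the optimal success probability from $s$ in the remaining steps. □

## Goal Achievement Analysis

We say that a score $q$ *separates* one family of tasks from another if its value on every task of the first is strictly larger than its value on every task of the second.

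**Theorem 1.** *There is a constant $C$ with the following property. For all integers $B\ge T\ge2$ there is an acyclic domain with horizon $3T$ and at most $B^C$ states and actions, together with two families of tasks $\mathcal X$ and $\mathcal Y$, such that:*

1. *$V^*=1$ on $\mathcal X$, and $V^*\le 1/B$ on $\mathcal Y$.*
2. *If a score of a $(B,r,\ell)$ scheme separates $\mathcal X$ from $\mathcal Y$, then*
$$r\log(B\ell)\ \ge\ T/12 .$$

Take $B=T\ge4$. Any estimate within $1/3$ of $V^*$ separates the two families. With constantly many stages it therefore has size $2^{\Omega(T)}=2^{n^{\Omega(1)}}$, whereas Proposition 1 gives $2^{O(T\log T)}$. With polynomial size it needs $\Omega(T/\log T)$ stages, whereas value iteration uses $O(T)$.

In the domain, nature takes a random walk through a layered graph and the agent chooses a color at each site it visits. In a solvable task, one coloring is safe along all edges. In an unsolvable task, the agent starts in a trap that it can leave safely only through a few exits. The walk rarely takes an exit. However, exits can be placed to accommodate whatever parts of the graph a scheme examines.

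**The Domain.** Set
$$d=6B^2,\qquad k=4B^3,\qquad N=(dk)^4 .$$
Layer 0 holds a single root, and each of layers $1,\dots,T$ holds $N$ *sites*. Let $\mathcal N$ be the set of sites, which excludes the root. The root and each site in layers $1,\dots,T-1$ have $d$ distinct children in the next layer. The root's children are arbitrary. The others are chosen by the following lemma.

**Lemma 1.** *The children can be chosen so that, for each set $W$ of at most $k$ sites in one layer, at most $|W|/2$ sites have four or more children in $W$.*

*Proof.* Consider one pair of consecutive layers, and give each site an independent, uniformly random set of $d$ children. Let $|W|=s\le k$ and $j=\lfloor s/2\rfloor+1$, so that $s\le 2j-1$. A given site has four or more children in $W$ with probability at most $(dk/N)^4$. The probability that some set of size $s$ has $j$ such parents is at most
$$N^{s+j}(dk/N)^{4j}\le N^{-1}\big((dk)^4/N\big)^j=1/N .$$
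Summing over $s$ gives at most $k/N<1$. Use a successful choice for every pair of layers. □

Let $\Sigma=\{\text{open}\}\cup\{1,\dots,d\}^6$ be a set of *labels*. Choose the number of colors $m$ so that, with $\kappa=2B/\sqrt m$ and $K=4|\mathcal N|m$,
$$8k^2\kappa\,|\Sigma|\ln K<1. \tag{1}$$
Since $k$, $|\Sigma|$ and $|\mathcal N|$ are $B^{O(1)}$, a sufficiently large fixed power of $B$ will do. In particular $m\ge4$ and $\kappa<1$.

A *cell* is a pair $(u,c)$ of a site and a color. The root has the single color 1. There are three kinds of states.

* From $(u,c)$, the only action leads to $(u,c,v)$, where $v$ is a uniformly random child of $u$.
* From $(u,c,v)$, the agent chooses a color $c'$ and moves to the *link* $(u,c,v,c')$.
* From that link, the only action leads to $(v,c')$.

The initial state is $(\text{root},1)$, and the goals are the cells of layer $T$. The horizon is $3T$, and there are $B^{O(1)}$ states and actions. Only links will ever be unsafe.

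**The Tasks.** A *coloring* $x$ assigns a color to every site, with $x(\text{root})=1$. In its task, the link $(u,c,v,c')$ is safe exactly when $c=x(u)$ and $c'=x(v)$. These tasks form $\mathcal X$. The policy that follows $x$ always succeeds.

A *labeling* $y$ assigns an element of $\Sigma$ to every cell. A cell is *trapped* if it is not in layer $T$ and its label is not "open". Its label then names at most six of its site's children, called its *exits*. The initial state is trapped and has no exits. In the task of $y$, the link $(u,c,v,c')$ is unsafe exactly when

> $(u,c)$ is trapped, $v$ is not one of its exits, and $(v,c')$ is not trapped.

These tasks form $\mathcal Y$. A successful trajectory must pass from a trapped state to an untrapped cell, so at some step nature must choose an exit. Under any policy this has probability at most $6T/d\le1/B$. This proves part 1 of the theorem. From now on we write $q(x)$ and $q(y)$ for the scores of the corresponding tasks.

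**Two Lemmas.** We first show that sites presented in a few batches can be labeled without exposing an unsafe link. Call a labeling $z$ of some of the sites *consistent* if the following holds: whenever $v$ is a labeled child of the root or of a labeled site $u$, a link between cells carrying those labels is safe. Put $\Delta=\lfloor\log k\rfloor+1$.

**Lemma 2.** *Let $I_1,\dots,I_R$ be disjoint sets of sites, of total size at most $k/2$, where $R\Delta<T$. There is a rule that labels $I_i$ knowing only $I_1,\dots,I_i$ and always produces a consistent labeling.*

*Proof.* The *closure* of a set of sites is its smallest superset containing every site that has four or more children in the superset. It can be computed one layer at a time, starting from layer $T$. Let $Z_i$ be the closure of
$$\{u\in I_1\cup\dots\cup I_i:\ u\text{ lies in a layer greater than }i\Delta\},$$
and put $Z_0=\emptyset$ and $Z_{\le i}=Z_1\cup\dots\cup Z_i$.

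By Lemma 1 and induction from layer $T$, each layer contains at most $k/2+k/2=k$ sites of $Z_i$. From layer $i\Delta$ toward the root, this number at least halves with each layer. Hence
$$Z_i\text{ lies in layers at least }(i-1)\Delta+2. \tag{2}$$
Membership in a closure depends only on the same and later layers. Therefore
$$Z_j\subseteq Z_{j+1}\text{ within the layers greater than }(j+1)\Delta. \tag{3}$$

The rule labels $u\in I_i$ "open" if $u\in Z_{\le i}$. Otherwise it chooses a label whose exits include all children of $u$ in $Z_{\le i}$.

We check that there are at most six such children. Let them lie in layer $t$, and let $j\le i$ be the largest nonnegative integer with $j\Delta<t$. By (3), the sets before $Z_j$ add nothing to $Z_j$ in layer $t$. By (2), the sets $Z_{j+2},\dots,Z_i$ miss layer $t$. So the children in question lie in at most two of the closures $Z_1,\dots,Z_i$. Since $u$ belongs to neither, it has at most three children in each.

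For consistency, first note that every labeled site of layer $T$ is open, because $T>R\Delta$. Suppose $u\in I_i$ is not open. Then $u\notin Z_i$, so its layer is at most $i\Delta$. An open child $v$ belongs to some $Z_j$ and lies in a layer at most $i\Delta+1$. By (2) we have $j\le i$, so $v$ is an exit of $u$. Finally, (2) shows that no site of layer 1 is open, which handles the root. □

We next show that prescribed labels can be planted under the colors of some coloring. A nonempty set $X$ of colorings is *$\rho$-spread outside* $J\subseteq\mathcal N$ if, for every $I\subseteq\mathcal N\setminus J$, each assignment of colors to $I$ is used by at most a fraction $\rho^{|I|}$ of $X$.

**Lemma 3.** *Let $X$ be $\kappa$-spread outside $J$, and let $X^\circ\subseteq X$ contain at least half of $X$. For each $x\in X^\circ$, fix a nonempty set $I_x\subseteq\mathcal N\setminus J$ of at most $k$ sites and labels $z_x\in\Sigma^{I_x}$. Say that $y$ matches $x$ if $y(u,x(u))=z_x(u)$ for all $u\in I_x$. Then less than a fraction $K^{-k}$ of all labelings match no $x\in X^\circ$.*

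*Proof.* Let $y$ be uniformly random. We may assume that every prescribed label is "open". To see this, make the change one cell at a time, conditioning on the labels of all other cells. If a match not involving this cell already holds, nothing changes. Otherwise some number $j$ of labels at this cell complete a match, and afterwards $\min(j,1)$ do. Thus the probability of having no match cannot decrease.

We use the inequality of Janson (1990). Let $O$ be a random set containing each element independently, and let $W_1,W_2,\dots$ be a finite list of nonempty sets, with repetitions allowed. Put
$$\lambda=\sum_i\Pr[W_i\subseteq O],\qquad D=\sum_{(i,i'):\,W_i\cap W_{i'}\ne\emptyset}\Pr[W_i\cup W_{i'}\subseteq O],$$
where the second sum is over ordered pairs and includes $i=i'$. Then the probability that no $W_i$ lies in $O$ is at most $\exp(-\lambda^2/(2D))$.

Let $O$ be the set of open cells. List each set $W_x=\{(u,x(u)):u\in I_x\}$ exactly $|\Sigma|^{|I_x|}$ times. Then $\lambda=|X^\circ|$, and for independent uniform $x,x'\in X^\circ$,
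$$D/\lambda^2=E\Big[\,|\Sigma|^{|W_x\cap W_{x'}|}\ \mathbf 1[W_x\cap W_{x'}\ne\emptyset]\,\Big].$$
For fixed $x'$ and nonempty $W\subseteq W_{x'}$, spreadness gives $\Pr[W\subseteq W_x]\le2\kappa^{|W|}$. Since $k\kappa|\Sigma|\le1$ by (1),
$$D/\lambda^2\le 2\big((1+\kappa|\Sigma|)^k-1\big)\le4k\kappa|\Sigma| .$$
The probability of no match is at most $\exp(-1/(8k\kappa|\Sigma|))$, which is less than $K^{-k}$ by (1). □

*Proof of Theorem 1, part 2.* Suppose that a score separates $\mathcal X$ from $\mathcal Y$. Put $R=r(1+\lceil\log_B\ell\rceil)$. We show that $R\Delta\ge T$. This suffices, because $\Delta\le6\log B$ and $R\log B\le2r\log(B\ell)$.

Assume that $R\Delta<T$, so that in particular $R\le B$. We descend from the given score to a score of stage 0 in at most $R$ rounds. We maintain nonempty sets $X$ of colorings and $Y$ of labelings, and a set $J$ of *pinned* sites. Each round pins one batch, possibly empty, which receives its labels $z$ from Lemma 2. After $i$ rounds the following will hold.

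* **(a)** All $x\in X$ agree on $J$, and $X$ is $\kappa$-spread outside $J$. Every $y\in Y$ has $y(u,x(u))=z(u)$ for $u\in J$.
* **(b)** $|J|+\log\big(m^{|\mathcal N\setminus J|}/|X|\big)\le2B^2i$.
* **(c)** $Y$ contains at least a fraction $2^{-Bi}K^{-|J|}$ of all labelings.
* **(d)** The current score separates $X$ from $Y$.

Initially $X$ and $Y$ contain all colorings and labelings, and $J$ is empty. The logarithm in (b) is nonnegative, so $|J|\le k/2$ throughout. By (c), $Y$ then always contains at least a fraction $2K^{-k}$ of all labelings. The rounds use two operations.

*Resolving a maximum.* Suppose the current score is the maximum of at most $2^{B^2}$ scores. Partition $X$ into classes according to a term attaining the maximum. In each class, repeat the following as long as its remainder has at least $2^{-B^2-1}|X|$ members. Choose an inclusion-maximal $I\subseteq\mathcal N\setminus J$ for which some assignment $\alpha$ of colors to $I$ is used by at least a fraction $m^{-|I|/2}$ of the remainder. The empty set qualifies, so such an $I$ exists. Remove the colorings that use $\alpha$, and call them a *part*.

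The parts cover at least half of $X$. By maximality, each part $X'$ is $m^{-1/2}$-spread outside $J\cup I$. It also satisfies
$$|X'|\ge2^{-B^2-1}m^{-|I|/2}|X| .$$
Since $m\ge4$, passing to $X'$ and pinning $I$ increases the left side of (b) by at most $B^2+1$. In particular $|J\cup I|\le k/2$ for every part. So Lemma 2 specifies the labels that $I$ would receive as the next batch.

We claim that for some part, at least a fraction $K^{-|I|}$ of $Y$ carries those labels on the cells $(u,\alpha(u))$. Suppose not. Then no part has $I=\emptyset$. There are at most $(K/4)^j$ pairs $(I,\alpha)$ with $|I|=j$, and the prescribed labels depend only on $I$. The fraction of $Y$ that matches some part is therefore at most $\sum_{j\ge1}4^{-j}<1/2$. The rest of $Y$ is at least a fraction $K^{-k}$ of all labelings, contrary to Lemma 3.

Pass to this part and its matching labelings, and pin $I$. The chosen term equals the maximum on the new $X$ and is at most the maximum on the new $Y$, so it separates them.

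*Resolving a sum.* Suppose $q_1+q_2$ separates $X$ from $Y$, and let $\theta$ be a median of $q_1$ on $Y$. If at least half of $X$ has $q_1>\theta$, then $q_1$ separates these colorings from $\{y\in Y:q_1(y)\le\theta\}$. Otherwise keep the colorings with $q_1\le\theta$ and the labelings with $q_1\ge\theta$. These are separated by $q_2$, since $q_2(x)\le q_2(y)$ would contradict separation by the sum. In both cases at least half of each set remains. By repeated halving, a sum of $B$ scores can be replaced by one of its terms while shrinking each set by a factor of at most $2B$.

We now describe the rounds. For a Select score, choose a term that attains the minimum on at least a fraction $2^{-B}$ of $Y$, and keep those labelings. This term separates the sets, and we have used one round.

For a Plan score, let $F_j(a,b)$ be the best reward of a path from $a$ to $b$ with at most $j$ steps. If $j\ge2$, write $j=j_1+\dots+j_B$ with $0\le j_i\le\lceil j/B\rceil$. With $a_0=a$ and $a_B=b$,
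$$F_j(a,b)=\max_{a_1,\dots,a_{B-1}}\ \sum_{i=1}^B F_{j_i}(a_{i-1},a_i).$$
One round resolves this maximum and then the resulting sum. After at most $\lceil\log_B\ell\rceil$ rounds we reach a score $F_1(a,b)$, since the constant scores $F_0$ cannot separate. This score is the maximum of a constant and at most $2^B$ transition rewards. One more round resolves it, necessarily in favor of some $\phi_e(q_e)$. Because $\phi_e$ is nondecreasing, $q_e$ also separates the sets, and it belongs to an earlier stage.

Each round preserves the invariants. Shrinking an $m^{-1/2}$-spread set by a factor of at most $2B$ leaves it $\kappa$-spread, which gives (a). The left side of (b) grows by at most $B^2+1+\log(2B)\le2B^2$. The set $Y$ shrinks by a factor of at most $2^BK^{|I|}$, which gives (c).

After at most $R$ rounds, an indicator $\mathbf 1[s\in U]$ separates $X$ from $Y$. Thus $s$ is a link $(u,c,v,c')$ that is safe for every $x\in X$ and unsafe for every $y\in Y$. All colorings in $X$ have $x(u)=c$ and $x(v)=c'$. As $\kappa<1$, the site $v$ is pinned, and so is $u$ unless it is the root. By (a), their cells carry the labels given by Lemma 2. Consistency makes the link safe for every $y\in Y$, a contradiction. □

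**Other Objectives.** Part 2 concerns only the two families of sets, so it also applies when those sets are given other meanings.

Suppose an unsafe link costs $3TB$ instead of ending the episode, and every other step costs 1. There are now no dead ends, and every trajectory reaches a goal. The optimal expected cost is $3T$ on $\mathcal X$ and at least $3T(B-1)$ on $\mathcal Y$.

Alternatively, let the task specify only a goal set. Stop the walk in a terminal copy of its $t$-th link with probability $1/(T-t+1)$, which makes the stopping step uniform. Let the goals be the copies of safe links. The optimal values are 1 on $\mathcal X$ and at most $1-1/(2T)$ on $\mathcal Y$. So with goal sets alone and constantly many stages, accuracy $\varepsilon$ requires size $2^{\Omega(1/\varepsilon)}$ on domains of size polynomial in $1/\varepsilon$.

## Sampling and Action Selection

Theorem 1 concerns a fixed scheme that estimates values. A planner may instead sample its scheme, tune it to the task, or use it only to rank actions. We now treat these cases.

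Put $w=64nB^4$. By Hoeffding's inequality and a union bound over the $2^n$ tasks, any random function from tasks to $[-B,B]$ has $w$ realizations whose average differs from its expectation by less than $1/(4B)$ on every task.

Fix a positive constant $\gamma<1/(36(C+11))$, and call $(r,\ell)$ *small* if $r\log(B\ell)\le\gamma T$. Since $w\le B^{C+10}$ and $T\le B$, smallness implies
$$w<2^B\qquad\text{and}\qquad(r+2)\log\big(B\max(\ell,w)\big)<T/12. \tag{4}$$

An *optimistic estimate* is the expectation of a random $[-B,B]$-valued score, drawn independently of the task, that is at least $V^*$ on every task. The hindsight value is an example. Given a menu of such estimates, one would like to use the tightest for the task at hand.

**Theorem 2.** *In the domain of Theorem 1, let $(r,\ell)$ be small. For every menu of at most $2^B$ optimistic estimates based on $(B,r,\ell)$ schemes, there is a task with $V^*\le1/B$ on which every estimate in the menu is at least $1-1/B$.*

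*Proof.* Replace each estimate by an average of $w$ realizations as above, and let $q$ be the minimum of these averages. This adds two stages. By (4) and Theorem 1, $q$ does not separate $\mathcal X$ from $\mathcal Y$. Since $q\ge1-1/(4B)$ on $\mathcal X$, the same inequality holds on some task in $\mathcal Y$. There every estimate is at least $1-1/(2B)$. □

Thus tuning $B$ bits of parameters within such a family does not help, however the tuning is done.

An inaccurate score might still rank actions correctly. To study this, let a *determinizing policy* choose its first action as follows. Independently of the task, it draws a score of a $(B,r,\ell)$ scheme for each action, along with an order for breaking ties. The score of an action refers only to states reachable after that action. The policy takes an action of highest score. Its later behavior is unrestricted.

**Theorem 3.** *For all $B\ge T\ge2$ there is an acyclic domain with $B^{O(1)}$ states and horizon $3T+1$ with the following property. For every determinizing policy with small $(r,\ell)$, there is a task with $V^*=1$ on which the policy succeeds with probability at most $3/B$.*

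*Proof.* In the domain of Theorem 1, let $\mathcal F$ contain all functions $\phi(q)$, where $q$ is a score of a $(B,r,\ell)$ scheme and $\phi$ is nondecreasing with values in $[0,1]$. We claim that there are distributions $\mu$ on $\mathcal X$ and $\nu$ on $\mathcal Y$ with
$$E_\mu f\le E_\nu f+1/B\qquad\text{for all }f\in\mathcal F. \tag{5}$$
Otherwise, the minimax theorem gives a function in the closed convex hull of $\mathcal F$ that exceeds, on every task of $\mathcal X$, its value on every task of $\mathcal Y$ by at least $1/B$. Some finite mixture then has margin at least $1/(2B)$. An average of $w$ of its members separates the two families, contrary to (4) and Theorem 1.

Now take $B$ disjoint copies of the domain and a new, safe initial state with one action leading to each. Choose an index $j$ uniformly. Draw the task of copy $j$ from $\mu$, and those of the other copies independently from $\nu$. The optimal success probability is 1.

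Fix the policy's scores and tie-breaking order. Given the tasks of the other copies, the indicator that copy $j$ is chosen belongs to $\mathcal F$. By (5), its expectation is at most $1/B$ larger than it would be if all tasks were drawn from $\nu$. The latter probabilities sum to 1 over $j$. So the policy enters the solvable copy with probability at most $2/B$. In any other copy it succeeds with probability at most $1/B$. Its success probability, averaged over tasks and its own randomness, is at most $3/B$, and some fixed task attains this bound. □

Exact HOP with independent futures solves these tasks, by Theorem 1 of Yoon et al. (2008). Theorem 3 shows that this guarantee cannot be made efficient by any change that stays within our class of determinizing policies.

## Futures That Depend on the Task

Some restriction on how a determinization uses the task is necessary, since it could otherwise encode the answer. A natural alternative to monotonicity is that the futures be *faithful*: every policy that observes only the original states has the same trajectory distribution in a random future as in the true problem. The effect of this requirement depends on whether the futures have hidden state.

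**Proposition 2.** *For every $p\in(0,1)$ and integer $j\ge1$ there is a problem with $O(j)$ states and $V^*=p$ in which every faithful distribution over futures indexed by action, state and time has hindsight value $1-(1-p)^j$.*

*Proof.* The agent is offered $j$ bets in turn. Each can be declined, or taken and won with probability $p$. A loss is a dead end. After a win, the agent may go to the goal or continue to the next offer. Each offer takes two steps whether it is declined or won, and continuing past the last is a dead end. Success requires winning the first bet taken, so $V^*=p$.

Let $E_i$ be the event that the future makes bet $i$ a win. Apply faithfulness to the policy that takes exactly the bets in a set $I$ and continues after each win. It gives $\Pr[\bigcap_{i\in I}E_i]=p^{|I|}$. So the events are independent, and a plan exists exactly when one of them occurs. □

**Proposition 3.** *Every finite-horizon goal-based problem has a faithful, task-dependent future distribution with one hidden Boolean fluent whose hindsight value at the initial state equals $V^*$.*

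*Proof.* Make goals and failures absorbing, and let $V_t(s)$ be the optimal success probability with $t$ steps left. Set the hidden bit $b$ to 1 with probability $V_H(s_0)$. When action $a$ is taken in $s$, let $Q=\sum_{s'}P(s'\mid s,a)V_{t-1}(s')$. A bit equal to 1 stays 1 with probability $Q/V_t(s)$, and a bit equal to 0 stays 0. According to the new bit, draw $s'$ with probability
$$\frac{P(s'\mid s,a)V_{t-1}(s')}{Q}\ \ (b=1),\qquad \frac{P(s'\mid s,a)(1-V_{t-1}(s'))}{1-Q}\ \ (b=0).$$
Make these draws independently for each $(a,s,b,t)$. Zero denominators arise only in unreachable cases.

By induction, the probability that $b=1$ given the visible history is $V_t(s)$, and the next state has distribution $P(\cdot\mid s,a)$. So the futures are faithful. If $b$ starts at 0, no state of value 1 is ever reached. If it starts at 1, optimal actions keep it at 1 and keep the value positive, so they end in a goal. □

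This construction is Doob's conditioning of a Markov process, and it presupposes the optimal values. Theorem 2 shows that these futures cannot in general be replaced by a fixed menu of $2^{n^{o(1)}}$ small optimistic schemes.

## Related Work

Mercier & Van Hentenryck (2007) bound the loss of HOP by its anticipatory gap, and Sinclair et al. (2023) refine this analysis. Pineda & Zilberstein (2017) study how to choose a determinization for a domain. These works examine particular constructions, while our bound applies to all monotone ones. Compiling a domain independently of its tasks, with no limit on the compiler's computation, follows the approach of Nebel (2000).

Information relaxation reduces the optimism of HOP by adding penalties (Brown, Smith, & Sun 2010). Penalties selected from a task-independent menu fall under Theorem 2, within its bounds on menu size and range. The iteration of Chen et al. (2020) subtracts task-dependent values and lies outside our model.

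The closest earlier lower bound is that of Raz & McKenzie (1999) on the depth of monotone circuits. A circuit can be read as a domain in which OR gates are choices and AND gates are coin flips. Their result then implies an exponential bound for monotone reachability determinizations that decide whether $V^*$ is exactly 1. The failure probabilities in that translation can be exponentially small, so it gives no such bound for approximation.

Goldwasser, Kalai, & Rothblum (2015) obtain a constant gap by giving every problem in P a public-coin proof with a logarithmic-space verifier. This yields hardness only under complexity assumptions. To our knowledge, Theorem 1 is the first unconditional exponential bound with a constant gap. Removing monotonicity from it would prove that P is not contained in NL/poly, since one-stage schemes could then simulate nondeterministic branching programs.

Several tools in the proof are borrowed. The descent through a separating pair of sets is due to Karchmer & Wigderson (1990), and the use of colors as pointers to labels is due to Raz & McKenzie. Splitting paths at intermediate states goes back to Savitch (1970), and Grigni & Sipser (1992) studied monotone nondeterministic space. The median argument for real values appears in Bonet et al. (2000), and simulations that preserve rounds appear in de Rezende, Nordström, & Vinyals (2016). The partition into spread parts follows Göös, Pitassi, & Watson (2017). Lemma 3 and its use adapt the argument of Lovett et al. (2022). The new ingredients are the domain with exits and the labeling rule of Lemma 2. Together they let a random trajectory meet an unsafe link almost every time while a shallow monotone scheme cannot locate one.

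## Conclusion

We have shown that monotone, task-independent determinization is not an efficient general reduction from probabilistic to deterministic planning. This holds even for telling certain success from almost certain failure. With constantly many stages, the worst-case cost is exponential in the horizon, as it is for the full scenario tree. A generally accurate planner must therefore use very large deterministic problems, work through many successive stages, or use the task in a way that our schemes exclude.

Three questions remain: (i) whether the logarithmic gap in the exponent between Theorem 1 and Proposition 1 can be closed, (ii) whether the randomly chosen graph can be made explicit and the large constant $C$ reduced, and (iii) whether an exponential bound holds at constant accuracy when tasks differ only in their goal sets.
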